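# BREAKDOWN BOUNDS FOR HIGHER-ORDER M-ESTIMATORS OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

An M-estimator of order $k$ of an $m$-variate location vector $\mathbf t$ and scatter matrix $\mathbf V$ is a global minimizer of $\frac12\log\det\mathbf V$ plus the average of a loss over $k$-tuples of standardized observations. The loss is orthogonally invariant and has bounded increments, but need not be convex. We study breakdown at distributions which give no mass to hyperplanes. For $k=1$ the breakdown point cannot exceed Maronna's bound $1/(m+1)$.

For $k=2$, the best breakdown point of a loss depending on the two Mahalanobis distances is shown to be exactly $(m+1)/(3m+1)$. For every $k$, the best value among losses additive in the ordered distances is determined by the largest zero of a Jacobi polynomial. For fixed $k$ and $m\to\infty$, no other loss does better in the limit, while losses nondecreasing in the distances reach only the order $m^{-1/k}$. At a given distribution, the optimal estimators can be tuned to be consistent and asymptotically normal, with covariance arbitrarily close to that of a Student M-estimator.

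*Key words and phrases.* Breakdown point, M-estimators, scatter matrix, U-statistics, Markov moment problem.

**1. Introduction.** Maronna (1976) showed that the breakdown point of his M-estimators of location and scatter in $R^m$ satisfies

$$\delta^*\le\min(1/K,\;1-m/K)\le 1/(m+1),\tag{1.1}$$

where $K$ is the supremum of the score for scatter. Each term of his equations involves one observation. We ask how far (1.1) can be improved if each term may involve $k$ of them. Thus we consider estimators which minimize

$$n^{-k}\sum_{i_1,\dots,i_k}\rho\big(\mathbf V^{-1/2}(\mathbf x_{i_1}-\mathbf t),\dots,\mathbf V^{-1/2}(\mathbf x_{i_k}-\mathbf t)\big)+\tfrac12\log\det\mathbf V.\tag{1.2}$$

The case $k=1$ contains those of Maronna's estimators which are of maximum likelihood type.

The decay with the dimension has persisted in later work. Stahel (1981) obtained the bound $1/m$ for a wider class of equations. Tyler (2014) showed that the first bound in (1.1) is exact when the center is known. Dümbgen and Tyler (2005) found the value $1/(m+\nu)$ for the Student estimators with $\nu\ge1$ degrees of freedom. They also showed that applying Tyler's estimator to pairwise differences lowers its breakdown point to $1-(1-1/m)^{1/2}$. Symmetrized estimators of arbitrary order are treated by Dümbgen, Pauly and Schweizer (2015).

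The value $\frac12$ can of course be reached outside the class (1.2), by trimming or by imposing a constraint (Rousseeuw, 1985; Davies, 1987; Kent and Tyler, 1996). Closest to our construction is the estimator of Roelant, Van Aelst and Willems (2009), whose nonnegative weights depend on the ranks of the distances.

We shall see that an unconstrained average over pairs already removes the decay. If $d_{(1)}\ge d_{(2)}$ are the Mahalanobis distances of a pair, the loss

$$\rho=\frac{3m+1}{8}\Big[2(m+1)\log(1+d_{(2)}^2)-(m-1)\log(1+d_{(1)}^2)\Big]\tag{1.3}$$

has breakdown point $(m+1)/(3m+1)>\frac13$ at every distribution which vanishes on hyperplanes. No function of the two distances with bounded increments does better. The minus sign is essential: a loss nondecreasing in both distances has $\delta^*\le4m^{-1/2}$.

The assumptions are given in Section 2, and Section 3 contains the quadrature formula on which both bounds rest. In Section 4 estimators of every order are constructed. In Section 5 they are proved optimal among losses additive in the ordered distances, and optimal among all losses in the limit $m\to\infty$. Section 6 treats consistency and asymptotic normality, and Section 7 gives numerical values.

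**2. Notation and general assumptions.** Throughout, $m\ge2$. The parameter space $\Theta$ consists of the pairs $\theta=(\mathbf t,\mathbf V)$ with $\mathbf V$ positive definite, and $g_\theta\mathbf x=\mathbf V^{-1/2}(\mathbf x-\mathbf t)$. An affine map acts on a tuple $Y=(\mathbf y_1,\dots,\mathbf y_k)$ term by term. We write $h(P)$ for the supremum of $P(H)$ over hyperplanes $H$, and $z_+=\max(z,0)$. Ordered values are numbered from the largest.

A *loss of order $k$* is a real Borel function $\rho$ on $(R^m)^k$, symmetric in its arguments, such that:

(A) $\rho(\mathbf OY)=\rho(Y)$ for every orthogonal $\mathbf O$.

(B) $\rho(gY)-\rho(Y)$ is bounded when $Y$ is arbitrary and $g$ ranges over any compact set of invertible affine maps.

The loss is *radial* if it depends only on the distances $d_i=|\mathbf y_i|$. It is *additive* if it has the form $\sum_j\rho_j(d_{(j)})$. With $X$ a tuple of $k$ independent observations from $P$, put

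$$L_P(\theta)=E[\rho(g_\theta X)-\rho(X)]+\tfrac12\log\det\mathbf V.\tag{2.1}$$

This is finite by (B). A *solution* is a global minimizer of $L_P$. The set of solutions is affine equivariant, and for the empirical distribution it consists of the minimizers of (1.2).

The breakdown point $\delta^*=\delta^*(\rho,P)$ is the supremum of those $\varepsilon$ for which every distribution $(1-\varepsilon)P+\varepsilon Q$ has a solution, and all these solutions lie in one compact subset of $\Theta$. It is zero if there is no such $\varepsilon$.

EXAMPLES. (i) For $k=1$ and smooth $\rho$, the stationarity equations are Maronna's, with $u_1(d)=u_2(d^2)=\rho'(d)/d$. Boundedness of his two scores implies (B).

(ii) Let $s(\mathbf y)=\frac12\log(1+|\mathbf y|^2)$ and $s_i=s(\mathbf y_i)$. Let $B_j(u)$ be the probability of at least $j$ successes in $k$ trials with success probability $u$. Every polynomial $\phi$ of degree at most $k$ with $\phi(0)=0$ can be written uniquely as $\sum_{j=1}^kc_jB_j$. We associate with it the additive loss

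$$\rho_\phi=\sum_{j=1}^kc_js_{(j)}.\tag{2.2}$$

This is the correspondence between polynomial scores and U-statistics familiar from L-moments (Hosking, 1990). When the distances have no ties, the stationarity equations are

$$\sum_i w_i(\mathbf x_i-\mathbf t)=\mathbf 0,\qquad\sum_i w_i(\mathbf x_i-\mathbf t)(\mathbf x_i-\mathbf t)'=\mathbf V,$$

where the $i$th farthest observation has weight $[\phi(i/n)-\phi((i-1)/n)]/(1+d_{(i)}^2)$.

**3. A quadrature formula.** Let $\mu>1$, $\alpha=1/\mu$ and $r=\lceil k/2\rceil$. On $(0,1)$ define

$$w(u)=u^{\alpha}(1-u)^{-\alpha}\quad(k\text{ even}),\qquad w(u)=u^{\alpha-1}(1-u)^{-\alpha}\quad(k\text{ odd}).$$

The orthogonal polynomial of degree $r$ for $w$ is the Jacobi polynomial ${}_2F_1(-r,r+1;1+\alpha;u)$ or ${}_2F_1(-r,r;\alpha;u)$, respectively (Szegő, 1975). Denote its largest zero by $\xi_k(\mu)$, and put

$$\delta_k(\mu)=\frac{\xi_k(\mu)}{1+\xi_k(\mu)}<\frac12.\tag{3.1}$$

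In particular $\delta_1(\mu)=1/(\mu+1)$ and $\delta_2(\mu)=(\mu+1)/(3\mu+1)$. The coefficients of the monic polynomial are polynomials in $\alpha$. Hence $\delta_k$ is continuous and has a limit $\delta_k(\infty)$.

The next lemma is an instance of Markov's moment problem for bounded densities. Its proof uses the classical exponential transformation (Krein and Nudelman, 1977).

LEMMA 1. *There are points $0\le a_1<b_1<\dots<a_r<b_r=\xi_k(\mu)$, with $a_1=0$ exactly when $k$ is odd, such that every polynomial $\phi$ of degree at most $k$ satisfies*

$$\phi(1)-\phi(0)=\mu\sum_{l=1}^r[\phi(b_l)-\phi(a_l)].\tag{3.2}$$

PROOF. Let $c=\sin(\pi\alpha)/\pi$. Expansion in the moments of the beta distribution gives, for $|z|>1$,

$$(1-1/z)^{-\alpha}=cz\int_0^1\frac{u^{\alpha-1}(1-u)^{-\alpha}}{z-u}\,du=1+c\int_0^1\frac{u^{\alpha}(1-u)^{-\alpha}}{z-u}\,du.$$

Take the expression containing $w$, and replace its integral by the $r$-point Gauss formula. This formula has positive weights, is exact up to degree $2r-1$, and has as nodes the zeros $b_1<\dots<b_r$ of the orthogonal polynomial. We obtain a rational function

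$$G(z)=(1-1/z)^{-\alpha}+O(z^{-k-1}),\qquad z\to\infty.\tag{3.3}$$

Its residues are positive, so it has a zero $a_l$ in $(b_{l-1},b_l)$ for each $l\ge2$. If $k$ is odd it also vanishes at $a_1=0$.

If $k$ is even, note that the Gauss formula strictly underestimates $\int u^{-1}w(u)\,du=1/c$, because the derivative of order $2r$ of $1/u$ is positive. Hence $G(0)>0$. Since $G(z)\to-\infty$ as $z\uparrow b_1$, there is a zero $a_1\in(0,b_1)$.

In both cases $G(z)=\prod_l(z-a_l)/(z-b_l)$. Taking logarithms in (3.3) and comparing coefficients gives $\sum_l(b_l^j-a_l^j)=\alpha$ for $j=1,\dots,k$. This is (3.2).

**4. Existence of solutions and lower bounds.** Let $\lambda_1\ge\dots\ge\lambda_m$ be the logarithms of the eigenvalues of $\mathbf V^{-1/2}$, and define

$$\sigma=\max(0,\lambda_1,\log|\mathbf V^{-1/2}\mathbf t|),\qquad\tau=\sigma-\lambda_m.$$

Both are nonnegative, and the sets $\{\sigma+\tau\le C\}$ are compact in $\Theta$. Also

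$$\tfrac12\log\det\mathbf V=-\sum_i\lambda_i\ge-m\sigma+\tau.\tag{4.1}$$

The following lemma explains why negative weights are harmless. On the scale $s$, no point can be pushed outward much farther than the bulk of the good data.

LEMMA 2. (i) *For all $\theta$ and $\mathbf x$,*

$$s(g_\theta\mathbf x)\le s(\mathbf x)+\sigma+1,\qquad\max(s(g_\theta\mathbf x),\sigma)\ge s(\mathbf x)+\sigma-\tau-1.$$

*In particular $|s(g_\theta\mathbf x)-s(\mathbf x)|\le\sigma+\tau+1$.*

(ii) *Given $P$ and $\eta>0$, there is a constant $M$ such that, for all $\theta$,*

$$P\{s(\mathbf x)>M\}<\eta,\qquad P\{s(g_\theta\mathbf x)<\sigma-M\}<h(P)+\eta.$$

PROOF. (i) The first inequality follows from $|g_\theta\mathbf x|\le e^\sigma(|\mathbf x|+1)$. For the second, use $|\mathbf x|\le e^{-\lambda_m}(|g_\theta\mathbf x|+e^\sigma)$ and $1\le e^{\sigma-\lambda_m}$. They give

$$e^{s(\mathbf x)}\le\sqrt5\,e^{-\lambda_m}\max(e^{s(g_\theta\mathbf x)},e^\sigma).$$

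(ii) By compactness of the unit sphere of $R^{m+1}$, there is $\gamma>0$ such that $P\{|\mathbf v'\mathbf x+v_0|\le\gamma\}<h(P)+\eta/2$ for all unit vectors $(\mathbf v,v_0)$. If $\sigma>0$, there is a unit vector $\mathbf z$ for which the coefficient vector of the affine function $\mathbf z'g_\theta\mathbf x$ has norm at least $e^\sigma$. Hence $s(g_\theta\mathbf x)\ge\sigma+\log\gamma$ outside one of these slabs. The case $\sigma=0$ and the first assertion are immediate.

THEOREM 1. *Let $\rho$ be a continuous loss such that $\rho-\rho_\phi$ is bounded. Put $\beta=(1-\varepsilon)(1-h(P))$, and suppose that $\varepsilon<\beta$ and*

$$A:=\int_0^\varepsilon\phi'(u)_+\,du<1,\qquad B:=\min_{\beta\le u\le1}\phi(u)>m.\tag{4.2}$$

*Then every $P'=(1-\varepsilon)P+\varepsilon Q$ has a solution, and all solutions lie in a compact set independent of $Q$.*

For $\phi(u)=Ku$ and $h(P)=0$, the conditions (4.2) correspond to the two terms of (1.1).

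PROOF. Let $q_0$ and $q$ be the nonincreasing quantile functions of $s(\mathbf x)$ and $s(g_\theta\mathbf x)$ under $P'$, and let $D=q-q_0$. The $j$th smallest of $k$ uniform variables has distribution function $B_j$. Therefore

$$E[\rho_\phi(g_\theta X)-\rho_\phi(X)]=\int_0^1D(u)\phi'(u)\,du.\tag{4.3}$$

If $s$ is not integrable, (4.3) follows by truncating it and using bounded convergence. Lemma 2(i) gives

$$q\le q_0+\sigma+1,\qquad\max(q,\sigma)\ge q_0+\sigma-\tau-1,\qquad|D|\le\sigma+\tau+1.$$

Take $0<\eta<(\beta-\varepsilon)/2$. By Lemma 2(ii), $0\le q_0(u)\le M$ for $u>\varepsilon+\eta$, and $q(u)\ge\sigma-M$ for $u<\beta-\eta$. Hence, up to errors bounded independently of $\theta$ and $Q$:

- on $(0,\varepsilon)$, $D$ lies between $\sigma-\tau$ and $\sigma$;
- on $(\varepsilon+\eta,\beta-\eta)$, $D$ equals $\sigma$;
- on $(\beta,1)$, $D$ equals $\min(q,\sigma)$.

The two remaining intervals have total length $2\eta$. So (4.3) is at least

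$$\sigma\phi(\beta)+\int_\beta^1\min(q,\sigma)\phi'\,du-A\tau-C\eta(\sigma+\tau)-C_\eta,$$

where $C$ depends only on $\phi$, and $C_\eta$ does not depend on $\theta$ or $Q$.

Since $q$ is nonincreasing, the first two terms add up to $\int_0^\sigma\phi(u_v)\,dv$, where $u_v$ is $\beta$ plus the length of $\{u>\beta:q(u)>v\}$. This integral is at least $B\sigma$. Adding (4.1), and absorbing $\rho-\rho_\phi$ into $C_\eta$, we get

$$L_{P'}(\theta)\ge(B-m-C\eta)\sigma+(1-A-C\eta)\tau-C_\eta.$$

Both coefficients are positive for small $\eta$. The theorem follows because $L_{P'}$ is continuous and vanishes at $(\mathbf 0,\mathbf I)$.

THEOREM 2. *Let $\delta=\delta_k(m)$. There is a polynomial $\phi$ of degree $k$, with $\phi(0)=0$ and $\phi(1)>m$, such that every continuous loss differing from $\rho_\phi$ by a bounded function satisfies*

$$\delta^*(\rho,P)\ge\frac{\delta-h(P)}{1-h(P)}\qquad\text{whenever }h(P)<\delta.$$

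PROOF. Take the points of Lemma 1 with $\mu=m$. Delete $b_r$, and also $a_1$ if $k$ is odd. Let $\psi$ be the monic polynomial whose zeros are the remaining $k-1$ points. Within $(0,b_r)$ it is positive exactly on $S=\bigcup_l(a_l,b_l)$, and it is positive everywhere to the right of $a_r$. Define

$$\phi(u)=\int_0^{u/(1-\delta)}\psi\Big/\int_S\psi.$$

Since $\delta/(1-\delta)=b_r$, we have $\int_0^\delta\phi'_+=1$. By (3.2), $\phi(1-\delta)=m$. Moreover $\phi$ is strictly increasing from some point to the left of $\delta$ onward. Hence the hypotheses of Theorem 1 hold whenever $(1-\varepsilon)(1-h(P))>1-\delta$. This completes the proof.

For $k=2$ the construction gives

$$\phi(u)=\tfrac14(3m+1)\,u\,[(3m+1)u-2(m-1)],$$

and $\rho_\phi$ is (1.3). The farthest fraction $(m-1)/(3m+1)$ of the distribution receives negative weight.

A sample in general position has $h=m/n$. Theorem 2 therefore also gives existence of the estimator, and a bound for its breakdown under added observations, when $n>m/\delta$. For $k=2$ it suffices that $n\ge3m$.

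**5. Upper bounds.** No continuity or monotonicity of the loss is assumed in the next theorem.

THEOREM 3. *Let $h(P)=0$, let $\rho$ be a loss of order $k$, and let $r=\lceil k/2\rceil$. Then $\delta^*(\rho,P)\le\delta_k(\mu)$ in each of the following cases, provided that $\mu>1$:*

(i) *$\rho$ is additive and $\mu=m$;*

(ii) *$\rho$ is radial and $\mu=m/r$;*

(iii) *$\rho$ is arbitrary and $\mu=(m-k)/(kr)$.*

Together with Theorem 2 this yields the main result.

COROLLARY. *Let $h(P)=0$. The largest breakdown point at $P$ of an additive loss of order $k$ is $\delta_k(m)$. That of a radial loss of order two is $(m+1)/(3m+1)$. For fixed $k$, the supremum over all losses of order $k$ tends to $\delta_k(\infty)$ as $m\to\infty$, uniformly in $P$.*

We first reduce $\rho$ to a function of $k$ real variables.

In cases (i) and (ii), put $p=1$. Let $f(z_1,\dots,z_k)$ be the value of $\rho$ at a tuple with norms $e^{z_i}$, and call a tuple *admissible* if its vectors are nonzero.

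In case (iii), put $p=k$, and note that $\mu>1$ implies $m>2k$. Let $f(z)=\rho(e^{z_1}\mathbf e_1,\dots,e^{z_k}\mathbf e_k)$, where the $\mathbf e_i$ are coordinate vectors. Call a tuple admissible if it is linearly independent.

In all cases

$$\rho(e^{z_1}\mathbf w_1,\dots,e^{z_k}\mathbf w_k)=f(z)+O(1),\tag{5.1}$$

uniformly in $z\in R^k$ and in $(\mathbf w_i)$ near any admissible tuple. Also

$$|f(z)-f(z')|\le C(1+\max_i|z_i-z_i'|).\tag{5.2}$$

In case (iii) these follow from (B), applied to an invertible linear map taking each $\mathbf e_i$ to $\mathbf w_i$, and to powers of diagonal maps. For a radial loss, place one vector along $\mathbf e_1$ and the others along $\mathbf e_2$. Then (B) shows that multiplying one distance by a factor in a compact subset of $(0,\infty)$ changes $\rho$ by a bounded amount, and both statements follow. For an additive loss, varying only the $j$th largest argument shows that each $\rho_j(e^z)$ also satisfies (5.2).

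By a diagonal argument there is a sequence of values $T\to\infty$ along which $f(Tz)/T$ has a limit $f^*(z)$ for every integer vector $z$. Clearly $f^*(0)=0$. In case (i) we arrange that each $\rho_j(e^{Tz})/T$ also has a limit $f_j^*(z)$. For a random variable $\ell$ with finitely many integer values, put

$$F(\ell)=Ef^*(\ell_1,\dots,\ell_k),$$

where the $\ell_i$ are independent copies of $\ell$.

LEMMA 3. *Let $\varepsilon<\delta^*(\rho,P)$. Let $\ell$ be as above, and let $\iota$ be a variable with values in $\{0,1\}$ such that $\ell=\iota=0$ with probability at least $1-\varepsilon$. Then*

$$F(\ell)-F(\ell-\iota)\le p,\tag{5.3}$$

$$F(\ell+N)-F(\ell)\ge Nm\qquad(N=1,2,\dots).\tag{5.4}$$

PROOF. For every $\varepsilon$-contamination $P'$ of $P$, the minimum of $L_{P'}$ is attained in a fixed compact set. So by (B) there is a constant $C_0$ with

$$L_{P'}(\theta)\ge-C_0\quad\text{for all such }P'\text{ and all }\theta.\tag{5.5}$$

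Let $\Pi$ be the projection on the first $p$ coordinates. Take $\mathbf x$ with distribution $P$, independent of $(\ell,\iota)$. Put $\mathbf w=\Pi\mathbf x$ if $\iota=1$, and $\mathbf w=\mathbf x$ otherwise. The distribution $P_T$ of $e^{T\ell}\mathbf w$ is an $\varepsilon$-contamination of $P$.

Choose $\theta$ with $g_\theta=e^{-T}\Pi+(\mathbf I-\Pi)$, so that $\frac12\log\det\mathbf V=pT$. Then $g_\theta(e^{T\ell}\mathbf w)=e^{T(\ell-\iota)}\mathbf w^T$, where $\mathbf w^T=\Pi\mathbf x$ if $\iota=1$, and $\mathbf w^T\to(\mathbf I-\Pi)\mathbf x$ otherwise.

Since $h(P)=0$, $k$ independent copies of $\mathbf w$ almost surely form an admissible tuple, and so do $k$ copies of $\lim\mathbf w^T$. In case (iii) this uses the fact that both $\Pi$ and $\mathbf I-\Pi$ have rank at least $k$. By (5.1), the integrand of $L_{P_T}(\theta)$, divided by $T$, converges almost surely to

$$f^*(\ell_1-\iota_1,\dots,\ell_k-\iota_k)-f^*(\ell_1,\dots,\ell_k).$$

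It is uniformly bounded, by repeated application of (B). Dividing (5.5) by $T$ and passing to the limit gives (5.3).

The same argument with $g_\theta=e^{NT}\mathbf I$, for which $\frac12\log\det\mathbf V=-NmT$, gives (5.4).

PROOF OF THEOREM 3. Suppose that $\delta_k(\mu)<\varepsilon<\delta^*$. By continuity there is $\mu'\in(1,\mu)$ with $\delta_k(\mu')<\varepsilon$. Apply Lemma 1 with $\mu'$, and multiply its points by $1-\varepsilon$, keeping their names. They now lie in $[0,\varepsilon]$, and

$$\phi(1-\varepsilon)=\mu'\sum_{l=1}^r[\phi(b_l)-\phi(a_l)]\tag{5.6}$$

for every polynomial of degree at most $k$ with $\phi(0)=0$.

Let $\zeta_u$ be a Bernoulli variable with mean $u$. Then $\Phi_N(u)=F(N\zeta_u)$ is such a polynomial. Apply (5.3) with $\ell=\zeta_b$, taking $\iota=1$ on a part of $\{\ell=1\}$ of probability $b-a$. Apply (5.4) with $\ell=-N\zeta_\varepsilon$. We obtain

$$\Phi_1(b)-\Phi_1(a)\le p\qquad(0\le a\le b\le\varepsilon),\tag{5.7}$$

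$$\Phi_N(1-\varepsilon)\ge Nm+F(-N\zeta_\varepsilon).\tag{5.8}$$

(iii) Inequality (5.3), with $\ell=0$ and $\iota=\zeta_\varepsilon$, gives $F(-\zeta_\varepsilon)\ge-k$. Thus (5.6)–(5.8) yield $m-k\le\mu'rk$, contrary to $\mu'<\mu$.

(ii) A radial loss is bounded on tuples with all norms at most one. To see this, place the vectors along $\mathbf e_1$ and translate them by $\mathbf e_2$. The norms move into $[1,\sqrt2]$, and (B) and (5.2) apply. Hence $F(-N\zeta_\varepsilon)=0$, and

$$\Phi_N(1-\varepsilon)\ge Nm.\tag{5.9}$$

Now (5.6) and (5.7) yield $m\le\mu'r$, again a contradiction.

(i) Here we can act on all $r$ intervals at once, by placing outliers at $r$ different scales. For $i\ge1$ put

$$\phi_i=\sum_j[f_j^*(i)-f_j^*(i-1)]B_j.$$

These polynomials are uniformly bounded on $[0,1]$. For $\ell\ge0$ we have $F(\ell)=\sum_{i\ge1}\phi_i(\Pr\{\ell\ge i\})$, and in particular $\Phi_N=\phi_1+\dots+\phi_N$.

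Fix $i\ge1$ and put $b_0=0$. Let $\ell=i+r-l$ with probability $b_l-b_{l-1}$ for $l=1,\dots,r$, and let $\ell=0$ otherwise. Within the $l$th of these events let $\iota=1$ on a part of probability $b_l-a_l$, and let $\iota=0$ elsewhere. Subtracting $\iota$ changes the tail probability at level $i+r-l$ from $b_l$ to $a_l$, and leaves the other tail probabilities unchanged. So (5.3) reads

$$\sum_{l=1}^r[\phi_{i+r-l}(b_l)-\phi_{i+r-l}(a_l)]\le1.$$

Summing over $i=1,\dots,N$ gives $\sum_l[\Phi_N(b_l)-\Phi_N(a_l)]\le N+O(1)$. By (5.6) and (5.9), $Nm\le\mu'N+O(1)$. This is impossible for large $N$, and the proof is complete.

The same inequalities show what is lost by insisting on nonnegative weights.

THEOREM 4. *Let $h(P)=0$. Among radial losses of order $k$ which are nondecreasing in each distance, the supremum of $\delta^*(\rho,P)$ lies between $1/(1+m^{1/k})$ and $4m^{-1/k}$.*

PROOF. For the lower bound apply Theorem 1 to $\rho=Ks_{(k)}$ with $K=(1+m^{1/k})^k$. Here $\phi(u)=Ku^k$.

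For the upper bound let $0<\varepsilon<\min(\delta^*,\frac12)$. Monotonicity and (5.7) give $0\le\Phi_1\le1$ on $[0,\varepsilon]$. By (5.9) and the extremal property of the Chebyshev polynomial $T_k$,

$$m\le\Phi_1(1-\varepsilon)\le T_k\big(2(1-\varepsilon)/\varepsilon-1\big)\le\big(4(1-\varepsilon)/\varepsilon\big)^k.$$

Thus $\varepsilon/(1-\varepsilon)\le4m^{-1/k}$. Letting $\varepsilon$ increase to $\min(\delta^*,\frac12)$ proves the assertion.

**6. Consistency and asymptotic normality.** Theorem 2 allows any bounded continuous change of the loss. We use this freedom to confine the negative weights to remote observations.

Fix $\nu>1$, and let $c_j$ be the coefficients in (2.2) of the polynomial of Theorem 2. Let $J$ be the convolution of

$$z\mapsto\sum_j\big(c_j-(m+\nu)/k\big)(z_{(j)})_+$$

with a smooth, permutation-invariant probability density supported on $[-1,1]^k$. For $R\ge1$ define

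$$\rho_R=H_R(s_1,\dots,s_k)=\frac{m+\nu}{k}\sum_is_i+J(s_1-R,\dots,s_k-R).\tag{6.1}$$

Since $\rho_R-\rho_\phi$ is bounded, Theorem 2 applies for every $R$. The second term vanishes when all $s_i\le R-1$. The first term alone defines the Student estimator with $\nu$ degrees of freedom, with its scatter matrix multiplied by $\nu$.

We use the following known fact. If $h(P)=0$, the Student criterion has a unique minimizer $\theta_\infty$, and its Hessian there is positive definite. See Dudley, Sidenko and Wang (2009), and Sections 5 and 7 of Dümbgen, Pauly and Schweizer (2015); both build on Kent and Tyler (1991).

THEOREM 5. *Let $h(P)=0$. There is $R_0$, depending on $P$, $k$ and $\nu$, such that for $R\ge R_0$:*

(i) *The loss $\rho_R$ has a unique solution $\theta_R$ at $P$. If $P$ is elliptical, $\theta_R$ consists of its center and a multiple of its scatter matrix.*

(ii) *Under independent sampling from $P$, solutions $\hat\theta_n$ exist almost surely for large $n$. Any measurable choice converges almost surely to $\theta_R$, and $n^{1/2}(\hat\theta_n-\theta_R)$ is asymptotically normal with mean zero.*

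*As $R\to\infty$, $\theta_R$ and the asymptotic covariance converge to those of the Student estimator.*

PROOF. The derivatives of $H_R$ of orders one to three are bounded uniformly in $R$. Moreover

$$H_R(\sigma,\dots,\sigma)-H_R(0)\ge\kappa\sigma-C,\qquad\kappa=\min(m+\nu,\phi(1))>m.$$

By Lemma 2, outside an event of probability $2k\eta$, all $k$ observations satisfy $s(\mathbf x_i)\le M$ and $|s(g_\theta\mathbf x_i)-\sigma|\le M+1$. On that event the integrand of (2.1) is at most $C(\sigma+\tau+1)$ in modulus. With (4.1) this gives

$$L_P(\theta)\ge(\kappa-m)\sigma+\tau-C\eta(\sigma+\tau)-C_\eta,$$

with constants independent of $R$. By the law of large numbers, and the Glivenko–Cantelli theorem for the slabs in Lemma 2, the same bound holds almost surely for the empirical distribution when $n$ is large. Taking $\eta$ small, we see that all these solutions exist and lie in one compact neighborhood $\Theta_0$ of $\theta_\infty$.

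On $\Theta_0$ the derivatives of $\theta\mapsto s(g_\theta\mathbf x)$ of orders one to three are bounded uniformly in $\mathbf x$. The contribution of $J$ to the integrand of (2.1) is therefore bounded, together with its derivatives. It vanishes outside an event whose probability tends to zero as $R\to\infty$. Hence $L_P$ converges to the Student criterion uniformly on $\Theta_0$, with two derivatives.

For large $R$, all minimizers thus lie in a small ball about $\theta_\infty$ on which $L_P$ has positive definite Hessian. This proves uniqueness, and also that $\theta_R\to\theta_\infty$. A unique solution is fixed by every affine symmetry of $P$, which gives the assertion about elliptical distributions.

The empirical criteria are V-statistics with bounded kernels, and are equicontinuous on $\Theta_0$. They converge uniformly with probability one, so $\hat\theta_n\to\theta_R$. The same holds for their Hessians. Expanding the gradient about $\theta_R$ and applying the central limit theorem of Hoeffding (1948) gives asymptotic normality, with covariance

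$$k^2\,\mathbf M_R^{-1}\operatorname{Cov}\big(E[\nabla_\theta\rho_R(g_\theta X)\mid\mathbf x_1]\big)\,\mathbf M_R^{-1}.$$

Here the gradient, and the Hessian $\mathbf M_R$ of $L_P$, are evaluated at $\theta_R$. By bounded convergence this matrix tends to the Student covariance, which finishes the proof.

**7. Some numerical values.** With $\alpha=1/m$, the zeros for orders three and four are

$$\xi_3=\frac{2(1+\alpha)+[2(1+\alpha)(2-\alpha)]^{1/2}}{6},\qquad\xi_4=\frac{3(2+\alpha)+[3(4-\alpha^2)]^{1/2}}{12}.$$

Table 1 gives $\delta_k(m)$ for the dimensions considered by Maronna. Its first row is his bound. For even $k$, $\xi_k(\infty)$ is the largest zero of the Legendre polynomial of degree $k/2$ on $[0,1]$, so $\delta_k(\infty)$ approaches $\frac12$ along the even orders.

TABLE 1
*Best breakdown point $\delta_k(m)$ of an additive loss of order $k$*

| | $m=2$ | $m=4$ | $m=6$ | $m=10$ | $m=\infty$ |
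|---|---|---|---|---|---|
| $k=1$ | 0.333 | 0.200 | 0.143 | 0.091 | 0 |
| $k=2$ | 0.429 | 0.385 | 0.368 | 0.355 | 0.333 |
| $k=3$ | 0.460 | 0.434 | 0.423 | 0.414 | 0.400 |
| $k=4$ | 0.475 | 0.459 | 0.453 | 0.449 | 0.441 |

These values refer to the global minimum of a criterion which need not be convex. We make no claim about its other stationary points, the cost of computing it, or the size of the bias below breakdown. For finite $m$, the exact optimum remains open for radial losses of order at least three, and for nonradial losses of order at least two.
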